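# DECOMPOSITION OF LINEAR PROGRAMS OF FIXED WIDTH IN A SUBPOLYNOMIAL NUMBER OF CYCLES

Claude

*Autonomous unpublished manuscript*

A linear program is divided into $n$ parts. In each cycle a coordinator sends prices to every part and receives one cheapest offer from each. Suppose that the program is feasible, that the bills of goods and the costs are bounded and scaled to $[-1,1]$, and that the system has a fixed width $d$, as does a multi-stage system with a fixed number of equations joining successive stages. It is shown that, for every $\delta>0$, at most $C(d,\delta)\,n^{\delta}\log(2/\varepsilon)$ cycles produce a mixture of offers that meets the linking constraints to within $\varepsilon$ and costs at most $\varepsilon$ more than the optimum. For multi-stage systems, the earlier bounds logarithmic in $1/\varepsilon$ grow at least as $\sqrt n$. The parts may be arbitrary compact convex sets. The proof rests on a covering theorem for nonnegative matrices of bounded rank that add along a tree. Only cycles are counted: the coordinator's own computation is not bounded, and the constant $C(d,\delta)$ is very large.

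---

A CHAIN of $n$ stages can be decomposed by treating each stage as the master of the one before it. Dantzig and Wolfe proposed this, and warned that prices and offers might have to pass along the chain a great many times.¹ We ask whether the difficulty belongs to the chain or to the rule for choosing prices. When the stages are joined by a fixed number of equations, we show that the number of cycles per digit of accuracy can be made to grow more slowly than every power of $n$.

As a decentralized process, the procedure asks of each manager only what the original one does: his cheapest program at given prices. The coordinator keeps all offers, and they form his model of the firm. Instead of quoting the prices of one best mixture, he selects a few trial points in each part and explores their surroundings. *The trial points are chosen so that every plan of the true system, when averaged with a suitable central plan of the model, lies in explored territory in all the parts at once.* One such phase closes a fixed fraction of the gap. The main work is to show that few trial points are needed.

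For comparison, the known bounds for nested decomposition and dual dynamic programming are powers of $n$ and $1/\varepsilon$, with exponents depending on the number of state variables.² A cutting-plane method applied to all the prices takes on the order of $n\log(n/\varepsilon)$ cycles. Dong, Jiang, Lee, Padmanabhan, and Ye use inner and outer approximations of the parts to make the *total* number of calls nearly linear in $n$, but their calls are made one after another.³ Interior-point methods take about $\sqrt n$ iterations per digit, even on systems of small treewidth, and use a description of the parts. Fast parallel methods are known when the depth of nesting is bounded, which excludes a long chain.⁴ We know of no earlier bound on the cycles for a chain that is both subpolynomial in $n$ and polylogarithmic in $1/\varepsilon$.

Several devices are borrowed. Centers are defined by the characteristic function of a cone.⁵ The idea that a distribution with small total correlation breaks cheaply into concentrated pieces is Austin's. The choice of a scale by comparing entropies follows Tao's entropy decrement, and the use of conditionally independent copies follows the entropy approach to Sidorenko's conjecture.⁶ We also quote a density theorem for semi-algebraic relations.⁷

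¹ G. B. Dantzig and P. Wolfe, "Decomposition Principle for Linear Programs," *Operations Research* 8, 101 (1960).

² G. Lan, arXiv:1912.07702; S. Zhang and X. A. Sun, arXiv:1912.13278; V. Leclère, arXiv:2610.12713.

³ P. M. Vaidya, *Math. Programming* 73, 291 (1996); S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, NeurIPS (2022). The latter is refined by M. Ghadiri et al., arXiv:2403.19146.

⁴ S. Dong, Y. T. Lee, and G. Ye, STOC (2021); J. Cslovjecsek, F. Eisenbrand, M. Pilipczuk, M. Venzin, and R. Weismantel, arXiv:2012.11742.

⁵ E. B. Vinberg, *Trans. Moscow Math. Soc.* 12 (1963); O. Güler, *Math. Oper. Res.* 21, 860 (1996).

⁶ T. Austin, *Publ. Math. IHÉS* 128, 1 (2018); T. Tao, *Forum Math. Pi* 4 (2016); B. Szegedy, arXiv:1406.6738.

⁷ J. Fox, M. Gromov, V. Lafforgue, A. Naor, and J. Pach, *J. Reine Angew. Math.* 671, 49 (2012); J. Fox, J. Pach, and A. Suk, *SIAM J. Comput.* 45, 2199 (2016).

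## THE COORDINATING PROCEDURE

Part $t$ has a set $P_t$ of pairs $(y_t,c_t)$, where $y_t\in\mathbb R^d$ is a bill of goods and $c_t$ is its cost. For a linear program, $P_t$ is the image of a sub-program of any size. The coordinator knows an affine space $\mathcal A\subset(\mathbb R^d)^n$, with direction space $\mathcal L$, but he does not know the $P_t$. The problem is

$$\text{Min}\ \sum_t c_t,\qquad (y_t,c_t)\in P_t,\qquad (y_1,\dots,y_n)\in\mathcal A. \tag{1}$$

In one *cycle* he sends a price vector $\pi_t$ to each part, and the part returns an *offer*: any minimizer of $c+\pi_t\cdot y$ over $P_t$.

*Assumption I:* Each $P_t$ is a compact convex subset of $[-1,1]^{d+1}$.

*Assumption II:* Problem (1) is feasible. Its value is denoted by opt.

For a set $J$ of parts, let $y_J$ be $y$ with the components outside $J$ replaced by zero. The *width* of $J$ is the codimension in $\mathcal L$ of $\{y\in\mathcal L: y_J\in\mathcal L\}$. It is at most the number of linking equations that involve parts both inside and outside $J$. It is unchanged by complementation and subadditive over disjoint unions.

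*Assumption III:* There is a rooted binary tree, with the parts as leaves, in which the set of parts below each node has width at most $d$.

THEOREM 1: *For every $d\ge1$ and $\delta>0$ there is a constant $C(d,\delta)$ with the following property. Under Assumptions I–III, and for $0<\varepsilon<1$, a deterministic coordinator with unrestricted computation needs at most*

$$C(d,\delta)\,n^{\delta}\log(2/\varepsilon)$$

*cycles to find convex combinations $(y_t,c_t)$ of the offers of each part, and a point $y'\in\mathcal A$, such that*

$$\sum_t c_t\le \text{opt}+\varepsilon,\qquad \sum_t\|y_t-y'_t\|_\infty\le\varepsilon. \tag{2}$$

Logarithms and entropies are to the base 2.

### Plans and model plans

Put $q=d+2$ and $\Lambda=3n/\varepsilon$. We let a part depart from its bill at a penalty, by means of the cone $D=\{(e,s,0):s\ge\Lambda\|e\|_\infty\}\subset\mathbb R^q$. After a first cycle at zero prices, define

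$$K_t=\text{cone}(P_t\times\{1\})+D,\qquad K'_t=\text{cone}(\text{offers of part }t\times\{1\})+D. \tag{3}$$

Both cones are closed, pointed, and of full dimension. The coordinator knows $K'_t\subset K_t$. We add a block $t=0$ with $K_0=K'_0=\mathbb R_+$. Write $X\preceq Y$ when $Y-X\in K_t$, and $X\preceq'Y$ when $Y-X\in K'_t$. For tuples these relations are meant block by block.

Fix $y^0\in\mathcal A$ with entries in $[-1,1]$; it exists by Assumptions I and II. Given a *target* $\theta$, let $\mathcal W$ be the linear space of tuples $X=(X_0,\dots,X_n)$ with

$$X_t=(y_t,c_t,z)\ \ (t\ge1),\qquad y\in zy^0+\mathcal L,\qquad X_0+\sum_t c_t=\theta z. \tag{4}$$

The common coordinate $z=z(X)$ is the *mass*, and $X_0$ is the *slack*. A *plan* is an $X\in\mathcal W$ with every $X_t\in K_t$. A *model plan* has every $X_t\in K'_t$, and it is *interior* if every $X_t$ is interior to $K'_t$. The plans of mass 1 form a compact set.

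### Centers

For $U$ interior to $K_t$, put

$$\varphi_t(U)=\int_{K_t^*}e^{-\langle S,U\rangle}\,dS, \tag{5}$$

where $K_t^*$ is the dual cone. Define $\varphi'_t$ in the same way from $K'_t$. For $t\ge1$, $\varphi_t(U)$ is $q!$ times the volume of the *cap* $\{S\in K_t^*:\langle S,U\rangle\le1\}$. It is homogeneous of degree $-q$ and decreasing in the order of the cone. Its logarithm is smooth and strictly convex, and tends to infinity at the boundary.⁵

Let $U^\sharp=-\nabla\ln\varphi'_t(U)$. By (5), this is the dimension of the cone times the centroid of the base $\{S\in K_t'^*:\langle S,U\rangle=1\}$. The centroid of a convex body of dimension $k$ divides no chord in a ratio greater than $k:1$. Hence $U^\sharp-S\in K_t'^*$ for every $S$ in the base, and therefore

$$Z\preceq'\langle U^\sharp,Z\rangle\,U\qquad(Z\in K'_t). \tag{6}$$

Suppose that an interior model plan exists. Let $\lambda_0,\dots,\lambda_n$ be weights with sum 1, each at least $1/(2n+2)$. The *center* $X(\lambda)$ is the model plan of mass 1 that minimizes $\sum\lambda_t\ln\varphi'_t(X_t)$. It is unique and interior, and it depends continuously on $\lambda$. Stationarity gives

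$$\sum_t\lambda_t\langle X_t^\sharp,Z_t\rangle=q_\lambda\,z(Z)\qquad(Z\in\mathcal W), \tag{7}$$

where $q_\lambda=\sum\lambda_t\dim K_t\le q$. With $\kappa=(2n+2)q$, relations (6) and (7) give

$$Y\preceq'\kappa\,z(Y)\,X\qquad\text{for every model plan }Y\text{ and center }X. \tag{8}$$

We say that $U$ and $U'$ are *within a factor* $R$ if $U\preceq'RU'$ and $U'\preceq'RU$. The next result supplies the trial points. It is proved in the following section.

THEOREM 2: *Suppose that Assumption III holds and that an interior model plan exists. For every $\delta>0$ there are a number $R\le C(d,\delta)n^\delta$ and nonempty sets $\mathcal U_t$, each consisting of at most $R$ $t$-th components of centers, with the following property. For every model plan $Y$ of mass 1 there is a center $X$ such that $Y\preceq'4qX$ and, for every $t$, the point $X_t$ is within a factor $R$ of a point of $\mathcal U_t$.*

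These sets depend only on the model, so choosing them takes no cycles.

### Exploring around a trial point

LEMMA 1: *Let $t\ge1$, let $U$ be interior to $K'_t$, and let $\rho\ge1$. With at most*

$$C(q)\,\rho^{2q^2}\bigl(1+\log(\varphi'_t(U)/\varphi_t(U))\bigr)$$

*offers from part $t$, the coordinator can enlarge $K'_t$ so that it contains every $Z$ with $U/\rho\preceq Z\preceq\rho U$, and so that $\varphi'_t(U)\le4^q\varphi_t(U)$.*

*Proof.* Let $S=(\pi,\gamma,\zeta)\in K_t'^*$. Since $S$ is nonnegative on $D$, we have $\|\pi\|_1\le\Lambda\gamma$. If $\gamma=0$, then $S\in K_t^*$. Otherwise we *test* $S$ by sending the prices $\pi/\gamma$ and adding the offer to the model. Afterwards $S$ remains in $K_t'^*$ only if it lies in $K_t^*$.

Let $Q\subset Q'$ be the caps at $U$ for $K_t$ and $K'_t$. Put $\eta=1/(4\rho^2)$ and $\xi=\eta^q/2$. Choose $F\subset Q'$, of size at most $C(q)\xi^{-q}$, meeting every convex subset of $Q'$ of relative volume at least $\xi$. A grid serves for this purpose: when $Q'$ is placed between concentric balls of radii 1 and $q$, such a subset contains a ball of radius $c(q)\xi$.

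Test all of $F$, and let $Q''$ be the new cap of the model. If its volume is at most half that of $Q'$, repeat with $Q''$ in place of $Q'$. Since every such cap contains $Q$, the process stops within the stated number of offers.

When it stops, the set $(1-\eta)S+\eta Q''$ meets $F$ for every $S\in Q''$. The point of $F$ so found has survived its test. Thus

$$\text{for each }S\in Q''\text{ there is }S_1\in Q''\text{ with }(1-\eta)S+\eta S_1\in Q. \tag{9}$$

Let $U/\rho\preceq Z\preceq\rho U$. On $Q$ we have $\langle S,U\rangle/\rho\le\langle S,Z\rangle\le\rho$. By (9), the maximum of $|\langle S,Z\rangle|$ on $Q''$ is at most $\rho/(1-2\eta)\le2\rho$. If $S\in Q''$ and $\langle S,U\rangle=1$, then (9) gives

$$(1-\eta)\langle S,Z\rangle\ge(1-\eta)/\rho-2\eta\rho\ge0.$$

So $Z$ belongs to the enlarged cone.

Relation (9) also shows that in every direction $Q$ is at least $1-2\eta$ times as wide as $Q''$. Hence $Q''-Q''\subset2(Q-Q)$. The inequalities of Brunn–Minkowski and Rogers–Shephard now give $\text{vol}\,Q''\le\text{vol}(Q-Q)\le4^q\,\text{vol}\,Q$. ∎

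### Proof of Theorem 1

The procedure maintains the following condition.

(∗) *An interior model plan exists, and every plan $X$ of mass 1 satisfies $X\preceq Y$ for some model plan $Y$ of mass at most 3.*

*The start.* Take $\theta=8n\Lambda$, $X^0_t=(y^0_t,7\Lambda,1)$, and $X^0_0=n\Lambda$. Let $a_t$ be the first offer of part $t$, with a last coordinate 1 appended. Consider a point within $1/2$ of $X^0_t$ in each coordinate, and subtract its mass times $a_t$. The remainder has a bill of norm at most 3 and a cost of at least $5\Lambda$, so it lies in $D$. Thus $X^0$ is an interior model plan.

For any plan $X$ of mass 1, the same calculation gives $X_t+X^0_t-2a_t\in D$. So (∗) holds with $Y=X+X^0$.

*A phase.* Choose the sets $\mathcal U_t$ of Theorem 2. Apply Lemma 1 with $\rho=13qR$ to each point of $\mathcal U_t$, all parts working at the same time.

Let $X$ be a plan of mass 1. By (∗) and Theorem 2, there are a center $\hat X$ of the model as it stood before the enlargement, and points $U_t\in\mathcal U_t$, such that $X\preceq12q\hat X$ and

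$$U_t/R\preceq\hat X_t\preceq X_t+\hat X_t\preceq13qR\,U_t .$$

Consequently

$$X+\hat X\text{ is a model plan of the enlarged model.} \tag{10}$$

Let $v$ be the least cost $\sum c_t$ of a plan of mass 1. It is the value of the penalized problem, so $-n\le v\le\text{opt}$. Let $B$ be a model plan of mass 1 with the greatest slack, $g$. Applying (10) to a plan of cost $v$ shows that $g\ge(\theta-v)/2$. The phase ends by lowering $\theta$ by $g/2$. This multiplies $\theta-v$ by at most $3/4$, and lowers the slack of a tuple of mass $z$ by $zg/2$.

Condition (∗) is preserved. An old center plus $B$ is still an interior model plan. Let $X$ be a plan of mass 1 and slack $x$ for the new target. Its slack for the old target is $x+g/2$. By (10), $X+\hat X+B$ is a model plan of mass 3, and its slack for the new target is at least $x+g/2+g-3g/2=x$. It therefore dominates $X$.

*The end.* Initially $\theta-v\le9n\Lambda$, so $\theta-v\le\varepsilon$ after $O(\log(2n/\varepsilon))$ phases. Write each block of the last $B$ as a convex combination $(y_t,c_t,1)$ of offers plus an element $(e_t,s_t,0)$ of $D$. Then $\sum(c_t+s_t)\le\text{opt}+\varepsilon$, and so $\Lambda\sum\|e_t\|_\infty\le3n$. This is (2), with $y'=y+e$.

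*The count.* It remains to bound the logarithm in Lemma 1 for $U\in\mathcal U_t$. Enlarging the model only decreases $\varphi'_t$.

In the first phase, (8) gives $X^0_t\preceq'\kappa U$, so $\varphi'_t(U)\le C(q)\kappa^q$. The entries of $U$ are at most $11n\Lambda$ in absolute value, and $K_t^*$ contains the fixed cone $\{\|\pi\|_1\le\gamma\le\zeta/2\}$. Hence $\varphi_t(U)\ge c(q)(n\Lambda)^{-q}$, and the logarithm is $O_d(\log(2n/\varepsilon))$.

In a later phase, take a trial point $U^-$ of part $t$ from the preceding phase, belonging to a center $X^-$. Every present center is also a plan for the preceding target. So (∗) and (8), as they stood at the start of that phase, give $U\preceq3\kappa U^-$. Also $X^-+B$ is a present model plan of mass 2, so $U^-\preceq'2\kappa U$. By the last assertion of Lemma 1,

$$\varphi'_t(U)\le(2\kappa)^q\varphi'_t(U^-)\le(8\kappa)^q\varphi_t(U^-)\le(24\kappa^2)^q\varphi_t(U).$$

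The logarithm is now $O_d(\log2n)$. The total number of cycles is therefore

$$O_d\bigl(R^{2q^2+1}\log(2n)\log(2n/\varepsilon)\bigr).$$

Using Theorem 2 with $\delta/(2q^2+2)$ in place of $\delta$ completes the proof. ∎

## A COVERING PROBLEM ON A TREE

A *tree system* of rank $r$ and depth $\ell$ consists of a finite set $H$, a positive probability distribution $\mu$ on $H$, and a complete binary tree of depth $\ell$. Each node $J$ carries a nonnegative function $\lambda_J$ on $H$ and a nonnegative $H\times H$ matrix $M_J$ of rank at most $r$. At an internal node, each of these is the sum of its values at the two children. At the root, $\lambda=1$ and the entries of $M$ are at most 1.

Draw $h$ from $\mu$, and then draw a leaf $t$ with probability $\lambda_t(h)$. Let $\mu_t$ be the law of $h$ given $t$. On its support put

$$G_t(h,h')=M_t(h,h')/\lambda_t(h). \tag{11}$$

A tree can always be completed or deepened by giving a node one child equal to itself and one child with $\lambda=0$ and $M=0$.

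THEOREM 3: *For every $r$ and $\delta>0$ there is a constant $C$ such that, in every tree system of rank $r$ and depth $\ell$, and with $R=C2^{\delta\ell}$, the inequality*

$$\mu_t\{h':G_t(h,h')\le R\ \text{ and }\ G_t(h',h)\le R\}\ge1/R \tag{12}$$

*holds with probability at least $0.98$ over $(h,t)$.*

### Proof of Theorem 2 from Theorem 3

*Balancing.* We first balance the tree of Assumption III in the usual way. In a tree of degree at most 3 with $k\ge2$ marked leaves, some edge has at most $2k/3$ of them on each side. Cut the tree repeatedly, regarding cut edges as leaves. A piece with at most three cut edges is cut so as to divide its parts. A piece with four is cut so as to divide its cut edges, which leaves three on each side. Stop at pieces with one part, and discard pieces with none.

The pieces form a binary tree of depth $O(\log2n)$. The parts outside any piece form at most four disjoint sets of width at most $d$, so the piece has width at most $4d$. Join block 0 to this tree at a new root.

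*The tree system.* By continuity, there is a finite set $H$ of weight vectors $\lambda(h)$, with centers $X(h)$, that approximates all the others in the following sense. For each admissible $\lambda$, some $h\in H$ has $\lambda_t\le2\lambda_t(h)$ and $X_t(h)$ within a factor 2 of $X_t(\lambda)$, for every $t$. Put

$$\lambda_J(h)=\sum_{t\in J}\lambda_t(h),\qquad M_J(h,h')=\frac1q\sum_{t\in J}\lambda_t(h)\langle X_t(h)^\sharp,X_t(h')\rangle .$$

By (7), the entries at the root are at most 1.

To bound the rank, let $Z\in\mathcal W$ have mass zero, satisfy $y_J\in\mathcal L$, and have total cost zero on $J$, counting the slack if $0\in J$. These are at most $4d+2$ linear conditions. They imply that the restriction of $Z$ to $J$ lies in $\mathcal W$ and has mass zero. By (7), $\sum_{t\in J}\lambda_t(h)\langle X_t(h)^\sharp,Z_t\rangle$ then vanishes for every $h$. So $M_J$ has rank at most $4d+2$.

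By (6), the two inequalities in (12) put $X_t(h)$ and $X_t(h')$ within a factor $qR$.

*Covering most blocks of each center.* Consider a finite game. One player chooses at most $R$ elements of $H$ for each $t$, and the other chooses $h$. Block $t$ of $h$ is *covered* if $X_t(h)$ is within a factor $(qR)^2$ of $X_t(h')$ for some $h'$ chosen for $t$. The first player receives the $\lambda(h)$-weight of the covered blocks.

Against a mixed strategy $\mu$ he can secure $0.98$. For each $t$, among the elements satisfying (12), he takes a maximal family for which the sets in (12) are disjoint. The family has at most $R$ members and covers every element satisfying (12). By the minimax theorem, one mixed strategy secures $0.98$ against every $h$.

Call $(h,t)$ *frequent* if this strategy covers it with probability at least $1/2$. For each $h$, the blocks that are not frequent have weight at most $0.04$. Let $\mathcal U_t$ be a maximal set of points $X_t(h)$, with $(h,t)$ frequent, no two of which are within a factor $(qR)^4$. A chosen element covers at most one of them, so $|\mathcal U_t|\le2R$.

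Put $R'=2(qR)^4$. For every admissible $\lambda$, the blocks in which $X_t(\lambda)$ is not within a factor $R'$ of $\mathcal U_t$ have $\lambda$-weight at most $0.08$.

*Covering all blocks of one center.* Fix a model plan $Y$ of mass 1. For $p$ in the simplex on $\{0,\dots,n\}$, put $\lambda_t=p_t/2+1/(2n+2)$. Let $F_t$ be the closed set of those $p$ for which $Y_t\preceq'4qX_t(\lambda)$ and $X_t(\lambda)$ is within a factor $R'$ of $\mathcal U_t$.

By (6) and (7), the first requirement fails on blocks of weight at most $1/4$. The second fails on blocks of weight at most $0.08$. The support of $p$ has $\lambda$-weight at least $1/2$. So every $p$ lies in some $F_t$ with $p_t>0$.

The lemma of Knaster, Kuratowski, and Mazurkiewicz states that closed sets with this property have a common point. The center at that point proves Theorem 2 with $R'$ in place of $R$. Since $\ell=O(\log2n)$ and $\delta$ is arbitrary, $R'$ has the required size. ∎

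### Labellings

A *labelling* of a tree system consists of a finite random variable $W$, jointly distributed with $(h,t)$, and functions $u,v\ge1$ of $(t,W,h)$. We require that

$$G_t(h,h')\le u(h)\,v(h') \tag{13}$$

whenever $h$ and $h'$ both have positive probability given $(t,W)$. The *spread* of the labelling is $\mathbb E\log(u(h)v(h))$. Its *cost* is the mutual information $I(h;W\mid t)$. We shall make both small compared with the depth.

Labellings can be concatenated. Label the upper levels by $W_1$, ending at a node $J$. Given $(J,W_1)$, the subtree below $J$ is again a tree system, with the conditional law of $h$ and with

$$\lambda_{J'}(h)/\lambda_J(h),\qquad M_{J'}(h,h')\big/\bigl(\lambda_J(h)u(h)v(h')\bigr) \tag{14}$$

at its nodes $J'$. Label each such system by $W_2$, and multiply the functions $u$ and $v$ of the two labellings. The spreads add. The total cost is at most the sum of the costs: $W_1$ is independent of $t$ given $(h,J)$, so that $I(h;W_1\mid t)\le I(h;W_1\mid J)$.

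Fix $r$. Call a pair $(\sigma,\eta)$ *attainable* if, for some $\ell_0\ge1$, every system of depth $\ell_0$ has a labelling of spread at most $\sigma\ell_0$ and cost at most $\eta\ell_0$. The same then holds for every multiple of $\ell_0$. A constant label with $u=1/\lambda_t(h)$ and $v=1$ shows that $(1,0)$ is attainable.

### Colors

Fix $0<\delta<1/5$, an integer $a\ge\delta^{-1}\log(2r+2)$, and $b=2^a$. Descend the tree in *steps* of $a$ levels. At a step from $J$, the *color* of $h$ is the list of the integers $\lfloor b\lambda_{J'}(h)/\lambda_J(h)\rfloor$ over the $b$ nodes $J'$ reached by the step. There are at most $4^b$ colors. On a set $Q$ of elements of one color,

$$\sum_{J'}\max_{h\in Q}\frac{\lambda_{J'}(h)}{\lambda_J(h)}\le2. \tag{15}$$

Suppose now that $\ell=mw$, where $w$ is a multiple of $a$. Divide the levels into $m$ segments of length $w$. Let $C_i$ be the list of the colors of $h$ in segment $i$, along the path to $t$.

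LEMMA 2: *For each $E\subset\{1,\dots,m\}$ there are nonnegative functions $u_E,v_E$ of $(t,h)$, with*

$$\mathbb E\,u_E\le1,\qquad \mathbb E\,v_E\le2^{\delta\ell+w|E|},$$

*such that $G_t(h,h')\le u_E(h)v_E(h')$ whenever $h$ and $h'$ have the same $C_i$ for all $i\notin E$.*

*Proof.* At a node $J$, divide the elements with $\lambda_J(h)>0$ into classes according to their earlier colors outside the segments of $E$. We construct $\alpha_J\ge0$ and $v_J>0$ such that $M_J(h,h')\le\alpha_J(h)v_J(h')$ within each class. At the root both equal 1.

Consider a step from $J$. If the step lies outside the segments of $E$, first refine the classes by its color. On a resulting class $Q$, let $\nu$ be the probability distribution proportional to $\mu\lambda_Jv_J$.

For each $J'$, the nonnegative functions $M_{J'}(h,\cdot)/v_J(\cdot)$, with $h\in Q$, span a subspace of $L_1(\nu)$ of dimension at most $r$. Let $\alpha_{J'}(h)$ be their norms. Additivity gives $\sum_{J'}\alpha_{J'}(h)\le\alpha_J(h)$.

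By Auerbach's lemma, the subspace has a basis of unit vectors $f_j$ in which every coefficient of a vector is bounded in absolute value by its norm. Put $\omega=1+\sum|f_j|$ and $v_{J'}=\omega v_J$. Then $M_{J'}(h,h')\le\alpha_{J'}(h)v_{J'}(h')$ on $Q$, and $\mathbb E_\nu\,\omega\le r+1$.

By (15), the step multiplies $\sum_J\sum_h\mu(h)\lambda_J(h)v_J(h)$ by at most $2(r+1)$ if the classes were refined. It multiplies this sum by at most $b(r+1)$ in any case. At the leaves, take $u_E=\alpha_t/\lambda_t$ and $v_E=v_t$. The bounds follow from $(2r+2)^{\ell/a}\le2^{\delta\ell}$. ∎

### Nearly independent colors

We quote two facts.

(A) For every $r$ and $\beta>0$ there is $c_0>0$ with the following property. If at least a fraction $\beta$ of the entries of a real matrix of rank at most $r$ exceed a number $\Theta$, then some submatrix, on at least a fraction $c_0$ of the rows and of the columns, has all its entries above $\Theta$. This is the semi-algebraic density theorem for the relation $\langle x,x'\rangle>\Theta$.⁷

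(B) Two subsets of $\{0,\dots,N-1\}^m$, each of density at least $c_0$, contain points at Hamming distance at most $\sqrt{2m\ln(1/c_0)}$. This follows from McDiarmid's bounded-differences inequality.

LEMMA 3: *There are integers $m\ge2$, $N$, and $w_1$, depending only on $r$ and $\delta$, with the following property. Consider a tree system of depth $\ell=mw$, where $w\ge w_1$ is a multiple of $a$. Let $V$ be any finite random variable jointly distributed with $(h,t)$, and put*

$$\Delta=\sum_i\mathsf H(C_i\mid t,V)-\mathsf H(C_1,\dots,C_m\mid t,V),$$

*where $\mathsf H$ denotes entropy. Then the system has a labelling of spread at most $4\delta\ell$ and cost at most $I(h;V\mid t)+N^m\Delta+1$.*

*Proof.* Choose an integer $s$ with $2r/(s+1)\le\delta/3$. Put $\beta=\delta/(6s^2)$, and take $c_0$ from (A). Choose $m\ge2$ with $\sqrt{2m\ln(1/c_0)}\le\delta m$. Finally put

$$N=\max(2m,2s+1),\qquad A=3N^m2^{m+1}/\delta,\qquad \Theta=A^22^{2\delta\ell}.$$

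*An array of copies.* Work conditionally on $(t,V)$, starting from $(C_1,\dots,C_m)$. For $i=1,\dots,m$ in turn, replace $C_i$ by $N$ copies $C_{i,0},\dots,C_{i,N-1}$, drawn independently from its conditional law given all the other variables then present. Every selection of one copy for each $i$ has the law of $(C_1,\dots,C_m)$. The joint law is invariant under permuting the copies of each $C_i$.

Call the sum of the individual entropies, less the joint entropy, the *deficiency*. Before the $i$-th replacement it equals the deficiency of the other variables plus their mutual information with $C_i$. The replacement multiplies the second term by $N$. So the final deficiency, averaged over $(t,V)$, is at most $N^m\Delta$. It bounds the mutual information between any two disjoint groups of the variables.

For each $x\in\{0,\dots,N-1\}^m$, draw $h_x$ independently from the law of $h$ given $t$, $V$, and the colors $C_{i,x_i}$. Each $(h_x,t,V)$ has the law of $(h,t,V)$. Write $h_j$ for $h_{(j,\dots,j)}$, and identify $h$ with $h_0$. The $h_j$ are exchangeable, and

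$$I(h;h_1,\dots,h_{2s}\mid t,V)\le N^m\Delta. \tag{16}$$

*Most pairs in the array have small entries.* Call the array *regular* if every $h_x$ satisfies $u_E\le A$ and $v_E\le A2^{\delta\ell+w|E|}$ for every $E$. By Lemma 2 and Markov's inequality, it fails to be regular with probability at most $\delta/3$. In a regular array, Lemma 2 with $E=\{i:x_i\ne x'_i\}$ gives

$$G_t(h_x,h_{x'})\le A^2\,2^{\delta\ell+w\,\mathrm{dist}(x,x')}. \tag{17}$$

Suppose that a fraction $\beta$ of these entries exceeded $\Theta$. By (A) and (B), one such entry would have $\mathrm{dist}(x,x')\le\delta m$, contrary to (17). So the fraction is less than $\beta$.

At least half of all pairs $x,x'$ differ in every coordinate, and the symmetries of the array act transitively on such pairs. Hence, for $i\ne j$, the probability that the array is regular and $G_t(h_i,h_j)>\Theta$ is at most $2\beta$. It follows that, with probability at least $1-2\delta/3$,

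$$G_t(h_i,h_j)\le\Theta\qquad(1\le i\le s<j\le2s). \tag{18}$$

*The label.* Among $s+1$ vectors in a space of dimension at most $r$, take a basis of their span of greatest volume. Each of the remaining vectors is a combination of this basis with coefficients in $[-1,1]$.

By exchangeability, then, the row of $h$ in $G_t$ is such a combination of at most $r$ of the rows of $h_1,\dots,h_s$, except with probability $r/(s+1)$. The same holds for the column of $h$ and the columns of $h_{s+1},\dots,h_{2s}$. Declare *success* when both representations exist and (18) holds. Failure has probability at most $\delta$.

Let $W$ consist of $V$, the elements $h_1,\dots,h_{2s}$, and the indicator of success. The bound on its cost follows from (16).

If $h$ and $h'$ are both possible under a successful label, expanding the row of $h$ and the column of $h'$ gives $G_t(h,h')\le r^2\Theta$. So take $u=r^2\Theta$ on success, $u=1/\lambda_t(h)$ on failure, and $v=1$ always. Since $\mathbb E[2^{-\ell}/\lambda_t(h)]\le1$, failure contributes at most $\delta\ell+1$ to the spread. The spread is thus at most $3\delta\ell+\log(2r^2A^2)$, which is at most $4\delta\ell$ when $w_1$ is large enough. ∎

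### Improving a labelling

LEMMA 4: *There is a number $c\in(0,1]$, depending only on $r$ and $\delta$, such that if $(\sigma,\eta)$ is attainable and $\sigma\ge5\delta$, then $(\sigma-c\delta,\ \eta+c\delta^2)$ is attainable.*

*Proof.* Let $(\sigma,\eta)$ be attained at depth $\ell_0$. Choose a common multiple $w_0$ of $\ell_0$ and $a$ with $w_0\ge\max(w_1,2/\delta^2)$. Put $k=\lceil4bN^m/\delta^2\rceil$ and $L=w_0m^k$.

In a system of depth $L$, concatenate the given labellings. Call the result the *first labelling*. Let $\mathcal F_j$ consist of the node at depth $j$ and the labels issued down to that depth.

For $0\le i\le k$, divide the levels into consecutive intervals of length $w_0m^i$. Let $f_i$ be the sum, over these intervals, of the entropy of the colors in the interval given $\mathcal F_j$, where $j$ is the last level of the interval. Then $f_0\le2bL$ and $f_k\ge0$. Hence $f_i-f_{i+1}\le2bL/k$ for some $i$.

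Put $\ell=w_0m^{i+1}$. For each interval of this length, consider the deficiency of the colors of its $m$ segments, given $\mathcal F_j$ at its last level. Conditioning does not increase entropy, so these deficiencies sum to at most $f_i-f_{i+1}$. One interval therefore has deficiency at most

$$2b\ell/k\le\delta^2\ell/(2N^m). \tag{19}$$

Form a *second labelling* as follows. Above this interval, follow the first labelling. Within it, apply Lemma 3 to each conditional system (14), taking for $V$ the labels that the first labelling would issue there. Below it, concatenate the given labellings again.

In the interval, $I(h;V\mid t)\le\eta\ell$, and the average of $\Delta$ is bounded by (19). The second labelling therefore has

$$\text{spread}\le\sigma(L-\ell)+4\delta\ell\le\sigma L-\delta\ell,\qquad \text{cost}\le\eta L+\delta^2\ell .$$

The length $\ell$ depends on the system. To remove this dependence, use the second labelling with probability $mw_0/\ell$ and the first otherwise, and record the independent coin in the label. Spread and cost are averaged. This proves the lemma with $c=m^{1-k}$. ∎

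### Proof of Theorem 3

Start from $(1,0)$ and apply Lemma 4 until the first coordinate falls below $5\delta$. There are at most $1/(c\delta)$ applications, so $(5\delta,\delta)$ is attainable, at some depth $\ell_0=\ell_0(r,\delta)$.

Deepen the given system to a positive multiple $\ell'\le\ell+\ell_0$ of $\ell_0$. Take a labelling of spread at most $5\delta\ell'$ and cost at most $\delta\ell'$, and put $R=2^{1000\delta\ell'+100}$.

Let $\mathcal C(t,W)$ be the set of elements that are possible given $(t,W)$ and have $uv\le2^{500\delta\ell'}$. By Markov's inequality, $h\in\mathcal C(t,W)$ with probability at least $0.99$. By (13), any two members of this set satisfy both inequalities in (12).

Consider the event that $h\in\mathcal C(t,W)$ while $\mu_t(\mathcal C(t,W))<1/R$. If $h$ and $W$ were independent given $t$, it would have probability at most $1/R$. By the data-processing inequality, its actual probability $p$ satisfies

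$$p\log R-1\le I(h;W\mid t)\le\delta\ell' .$$

Hence $p\le0.01$, and (12) holds with probability at least $0.98$. Replacing $\delta$ by $\delta/1000$ proves Theorem 3, and with it Theorems 2 and 1. ∎

## COORDINATING SPECIAL SYSTEMS

In each case below, Assumptions I and II are supposed to hold, and only the width has to be checked.

### Angular Systems

If there are $d$ linking equations in all, every set of parts has width at most $d$, and any tree will serve. Theorem 1 adds nothing here, because a cutting-plane method in the $d$ common prices already needs few cycles. Its use is for systems in which the total number of prices grows with $n$.

### Multi-Stage Systems

Let stage $t$ have activities $x_t$ and any constraints of its own. Let successive stages be joined by $k$ equations

$$\bar A_{t-1}x_{t-1}+A_tx_t=e_t\qquad(t=2,\dots,n). \tag{20}$$

The bill of stage $t$ is $(A_tx_t,\bar A_tx_t)\in\mathbb R^{2k}$. Form the tree by adjoining the stages one at a time. An initial segment has width at most $k$, and a single stage has width at most $2k$.

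Hence $C(2k,\delta)\,n^\delta\log(2/\varepsilon)$ cycles suffice, with each stage solving one priced sub-program per cycle. The resulting programs satisfy the constraints of their own stages exactly. Their total cost exceeds the optimum by at most $\varepsilon$, and the maximum-norm residuals of (20) sum to at most $2\varepsilon$.

### Block-Triangular and Branching Systems

Suppose that each stage has $k$ linking equations, and that its activities enter only its own equations and those of the next $j$ stages. The same tree then gives $d=(j+1)k$.

Suppose instead that the stages branch, as in a stochastic program on a scenario tree with $n$ nodes, and that each node passes the same $k$ state variables to all its successors. The bill of a node consists of its incoming and outgoing states. At each node, join the subtrees of its successors one at a time, and then adjoin the node itself. Each set so formed has width at most $k$, and a single node has width at most $2k$. Theorem 1 therefore applies with $d=2k$, whatever the number of stages or of branches.

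A general block-triangular system need not have bounded width, and no bound is claimed for it.
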